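\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\ve}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\it Proof.} }{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\Large Universality at a chiral critical point beyond mean field theory:\\
a hierarchical random matrix model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}

We study a hierarchical version of the quenched finite-temperature chiral
random matrix model of Jackson, \c Sener and Verbaarschot. The effective
dimension is $2<d<4$, and the branching number is fixed and sufficiently
large. We prove that this model has a continuous chiral transition which is
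not of mean field type. At every temperature below $T_c$ the microscopic
spectrum is that of the chiral Gaussian Unitary Ensemble. At $T_c$ the
condensate at valence mass $m$ is of order $m^{1/\delta}$ with
$\delta=(d+2)/(d-2)$, and the smallest eigenvalues in volume $N$, multiplied
by $N^{\delta/(\delta+1)}$, converge to a point process. This process is
neither the Bessel nor the Pearcey process. It depends on $d$ and on the
branching number, but not on the distribution of the thermal term. The proof
uses an exact renormalization group equation for the distribution of one
matrix element of the resolvent.

\section{Introduction}

When chiral symmetry is broken, the Dirac eigenvalues near zero are spaced by
the inverse volume \cite{BC}. Shuryak and Verbaarschot \cite{SV} conjectured
that their distribution on this scale is universal and given by the chiral
Gaussian Unitary Ensemble (chGUE). Jackson, \c Sener and Verbaarschot
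\cite{JSV} tested this in the model of \cite{JV}, where the lowest Matsubara
frequency $\pi T$ is added to a Gaussian matrix. They found that below $T_c$
the temperature affects the microscopic spectral density only through the
condensate. The result was later extended to all correlation functions and
to dynamical quarks \cite{GW,AW}.

At $T_c$ the spectral density of that model behaves as $\lambda^{1/3}$, which
corresponds to the mean field exponent $\delta=3$. The microscopic limit is
then the hard-edge Pearcey process \cite{BH,KMW}. Cubic cusps with Pearcey
statistics are typical of mean field ensembles \cite{EKS}. Other exponents
can be built into an invariant ensemble by tuning its potential \cite{ADMN},
but then they do not come from critical fluctuations.

One motivation given in \cite{JSV} was the suggestion of Koci\'c and Kogut
\cite{KK} that a non-zero lowest Matsubara frequency makes mean field theory
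exact. Later work on the Gross--Neveu model indicates otherwise \cite{KSS},
and lattice QCD shows non-classical scaling in the Dirac spectrum near the
transition \cite{Ding}. This raises two questions about random Dirac
operators for which mean field theory fails. Does the chGUE still describe
the whole broken phase? And is there a universal microscopic spectrum at the
critical point?

In this paper both questions are answered affirmatively for a quenched
hierarchical model with effective dimension $2<d<4$ and large branching
number. For $d=3$, the dimension relevant at non-zero temperature, the
exponent is $\delta=5$. The smallest eigenvalue at $T_c$ is then of order
$N^{-5/6}$ instead of $N^{-3/4}$. In particular, a non-zero Matsubara
frequency does not force mean field behavior.

Hierarchical models were introduced by Dyson \cite{Dyson}, and their
non-Gaussian fixed points were constructed for spin systems in \cite{BS}.
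The Hermitean random matrix analogue is the ultrametric ensemble \cite{FOR}.
Von Soosten and Warzel \cite{vSW} studied its localized and delocalized
regimes by adding one level at a time, as we do. A hierarchical
supersymmetric model of a semimetal was treated at weak disorder in
\cite{AFP}. We know of no earlier proof that the local eigenvalue statistics
of such a model converge at a transition governed by a non-Gaussian fixed
point.

The averaging formula in section 3 is a Laplace-inverted form of known
results on ratios of characteristic polynomials \cite{JSV,FGS}, and its
determinantal structure is the Giambelli property of \cite{BOS,ASW}. We also
use the subordination equation of free convolution \cite{Biane} and
Lindeberg's replacement method. The new step is to combine these into a
closed, positive recursion, to control its fixed point, and to show that this
fixed point determines all correlation functions.

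Section 2 contains the model and the theorem. The recursion is derived in
section 3, and one step of it is estimated in section 4. Sections 5 and 6
treat the condensate and the microscopic limit below $T_c$. The recursion is
linearized in section 7, and the critical microscopic limit is obtained in
section 8. Section 9 treats the two sides of the critical point, and section
10 gives conclusions. Properties of one special function are collected in
Appendix A.

\section{Definition of the random matrix model}

Fix $2<d<4$, an integer $p\ge1$ and an integer branching number $b$. Put
\[
\kappa=b^{1+2/d},\qquad \Lambda=\kappa/b=b^{2/d},\qquad
\delta=\frac{d+2}{d-2}.
\]
Let $\Omega$ be any random invertible square matrix of a fixed size at most
$p$. Attach independent copies $\Omega_x$ to $N=b^n$ sites. The Dirac
operator is
\begin{equation}
\begin{pmatrix}0&M_n\\ M_n^\dagger&0\end{pmatrix},\qquad
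M_n=T\bigoplus_{x=1}^N\Omega_x+\sum_{j=1}^n\kappa^{-j/2}W_j .
\label{model}
\end{equation}
Here $W_j$ is block diagonal, with one block for each consecutive group of
$b^j$ sites. The entries of all blocks are independent standard complex
Gaussians, with $\E|w|^2=1$. Assign the distance $b^{j/d}$ to two sites which
first share a block at level $j$. The variance of the matrix elements then
decays as $|x-y|^{-d-2}$, like the hierarchical Laplacian in $d$ dimensions.
For $n=1$ and $\Omega=\pi$ we recover the model of \cite{JSV}. A general
$\Omega$ allows several Matsubara frequencies and local fluctuations of them.

Let $\lambda_1\le\lambda_2\le\dots$ be the singular values of $M_n$. The
condensate at valence mass $m>0$ is
\begin{equation}
\Sigma_n(m)=\frac1N\,\E\sum_j\frac m{m^2+\lambda_j^2},\qquad
\Sigma(m)=\lim_{n\to\infty}\Sigma_n(m).
\end{equation}
The limit exists because the last term of (\ref{model}) has mean norm
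$O(\Lambda^{-n/2})$.

We say that a sequence of point processes on $[0,\infty)$ {\it converges} if
it converges in law for the vague topology and all its correlation functions
converge against continuous test functions of compact support. The {\it
Bessel process} is the limit of the singular values of a $\nu\times\nu$
standard complex Gaussian matrix, multiplied by $2\sqrt\nu$ \cite{VZ}. Its
density is $\frac u2[J_0^2(u)+J_1^2(u)]$.

\begin{theorem}
Let $2<d<4$ and $b\ge b_0(d,p)$. For every law of $\Omega$ there is a
temperature $T_c\in(0,\infty)$ with the following properties.

{\rm(a)} For $0<T<T_c$ the limit $\Xi(T)=\lim_{m\downarrow0}\Sigma(m)$ exists
and is positive. The points $2N\Xi\lambda_j$ converge to the Bessel process.

{\rm(b)} At $T=T_c$ we have $\Sigma_n(m)\asymp m^{1/\delta}$, uniformly for
$N^{-\delta/(\delta+1)}\le m\le1$. In particular
$\Sigma(m)\asymp m^{1/\delta}$ for $0<m\le1$.

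{\rm(c)} At $T=T_c$ the points $N^{\delta/(\delta+1)}\lambda_j$ converge to a
process ${\cal C}_{d,b}$ which does not depend on the law of $\Omega$. The
mean number of its points in $[0,u]$ is $\asymp u^{1+1/\delta}$ for large $u$.

{\rm(d)} For $T>T_c$ we have $\Xi(T)=0$, and
$N^{\delta/(\delta+1)}\lambda_1\to\infty$ in probability. As $T\uparrow T_c$,
\[
\Xi(T)=O\big((T_c-T)^\beta\big),\qquad
\beta=\frac{(d-2)\log b}{4d\log\log b}>\frac12 .
\]
\end{theorem}

All limits are taken with $b$ fixed. The constants in the theorem may depend
on $d,p,b$, and the one in (d) also on the law of $\Omega$. The Bessel and
hard-edge Pearcey processes have of order $u$ and $u^{4/3}$ points in
$[0,u]$. Since $1<1+1/\delta<4/3$, the process ${\cal C}_{d,b}$ differs from
both.

In the proofs, $c$, $C$, $O(\cdot)$ and $\asymp$ depend only on $d$ and $p$.
A subscript $b$ allows dependence on $b$ as well. We take $b$ large and write
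\begin{equation}
\ell=\log b,\qquad \ve=b^{-\frac14\min(4/d-1,\,1-2/d)},\qquad V=\ve^3\Lambda .
\end{equation}
Thus $b/\Lambda\ge\ve^{-4}$ and $\Lambda\ge\Lambda^2/b\ge\ve^{-4}$.

\section{Ensemble average over one level}

A {\it configuration} $X$ is a finite non-empty multiset in $[0,\infty)$.
Let $\cE_x$ be independent exponential variables of mean one, and define
\begin{equation}
Q_X(r)=\sum_{x\in X}\frac{\cE_x}{x+r},\qquad
P_X(r,y)={\Pr}_\cE\big(Q_X(r)>y\big),\qquad G_X(r,y)=e^{ry}P_X(r,y).
\end{equation}
If $X$ is the spectrum of $Y^\dagger Y$, then $Q_X(r)$ is distributed as the
diagonal element of $(r+Y^\dagger Y)^{-1}$ in a Gaussian vector. For $w>r$,
\begin{equation}
\int_0^\infty e^{-wy}G_X(r,y)\,dy
=\frac1{w-r}\Big(1-\prod_{x\in X}\frac{x+r}{x+w}\Big).
\label{laplace}
\end{equation}
Suppose that the points of $X$ are distinct. Partial fractions in $w$ then
show that $G_X(r,y)$ is the value at $-r$ of the polynomial of degree less
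than $|X|$ which agrees with $x\mapsto e^{-xy}$ on $X$.

Call a random configuration {\it compatible} if
\[
\E\det[G_X(r_i,y_j)]_{i,j\le l}=\det[\E G_X(r_i,y_j)]_{i,j\le l}
\]
for all $l$ and all arguments. Throughout, $q=1+y$, $\hat y=y/q$, and
$\zeta$ is an independent standard complex Gaussian. The variable
$r'=|q\sqrt r+\sqrt q\,\zeta|^2$ has the density
\begin{equation}
k(r,y;r')=q^{-1}e^{-qr-r'/q}I_0(2\sqrt{rr'}).
\end{equation}

\begin{lemma}\label{exact}
Let $Y$ be a deterministic square matrix and $W$ a standard complex Gaussian
matrix. Let $A$ and $X$ be the squared singular values of $Y$ and of $Y+W$.
Then $X$ is compatible, and
\begin{equation}
\E P_X(r,y)=\int_0^\infty k(r,y;r')\,P_A(r',\hat y)\,dr' .
\label{avg}
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may assume that $a_1,\dots,a_\nu\in A$ are distinct. Let
$g(a,x)=e^{-a-x}I_0(2\sqrt{ax})$ be the density of $|\sqrt a+\zeta|^2$, and
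let $\Delta$ be the Vandermonde determinant. The joint density of $X$ is
\cite{GW,KO}
\[
\frac1{\nu!}\,\frac{\Delta(x)}{\Delta(a)}\det[g(a_i,x_j)] .
\]
Put ${\cal U}f(a)=\int g(a,x)f(x)\,dx$. Then
${\cal U}e^{-xy}=q^{-1}e^{-a\hat y}$. On polynomials,
${\cal U}=\exp(\partial x\partial)$, and the reflection $x\to-x$ turns
${\cal U}$ into its inverse. The polynomials $\pi_j={\cal U}^{-1}x^j$ are
monic. By the interpolation property and the Schur complement formula,
\[
(-1)^l\Delta(x)\det[G_X(r_i,y_j)]
=\det\begin{pmatrix}\pi_{j-1}(x_i)&e^{-x_iy_j}\\ \pi_{j-1}(-r_i)&0\end{pmatrix},
\]
where the upper left block has size $\nu$. The right side is antisymmetric in
the $x_i$. Averaging $\det G_X$ therefore amounts to applying ${\cal U}$ to
each of the first $\nu$ rows and dividing by $(-1)^l\Delta(a)$. These rows
become $(a_i^{j-1};\,q_j^{-1}e^{-a_i\hat y_j})$. Taking the Schur complement
again gives $\det[\bar G(r_i,y_j)]$ with
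\begin{equation}
\bar G(r,y)=q^{-1}({\cal U}^{-1}f_y)(-r)
=q^{-1}\int_0^\infty g(r,r')\,G_A(r',\hat y)\,dr' ,
\label{product1}
\end{equation}
where $f_y$ is the polynomial interpolating $e^{-a\hat y}$ on $A$. This
proves compatibility. Multiplication by $e^{-ry}$ gives (\ref{avg}).
\end{proof}

We also need the effect of rescaling and of adding a fixed configuration
$B\subset(0,\infty)$. Let $\varrho_B$ be the density of $Q_B(0)$. Then
$Q_B(r)$ has the density $e^{-rv}\varrho_B(v)\prod_{x\in B}(1+r/x)$, so that
\begin{equation}
G_{\kappa X\cup B}(r,y)=G_B(r,y)+\prod_{x\in B}\Big(1+\frac rx\Big)
\int_0^y\varrho_B(v)\,G_X\Big(\frac r\kappa,\kappa(y-v)\Big)dv .
\label{product2}
\end{equation}
In (\ref{product1}) and (\ref{product2}), the linear part is the product of
an operator acting on $r$ and an operator acting on $y$. By multilinearity of
the determinant, both operations preserve compatibility.

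Now let $X_n=\{\kappa^n\lambda_j^2\}$. Note that
$\kappa^{n/2}=N^{\delta/(\delta+1)}$. The configuration $X_n$ arises as in
Lemma \ref{exact} from the union $A_n$ of $b$ independent copies of
$\kappa X_{n-1}$. Write
\[
Q_n=Q_{X_n},\quad P_n=\E P_{X_n},\quad s_n=\E Q_n,\qquad
H_n=Q_{A_n},\quad h_n=\E H_n .
\]
We obtain the closed recursion
\begin{equation}
P_n(r,y)=\Pr\Big(H_n\big(|q\sqrt r+\sqrt q\,\zeta|^2\big)>\hat y\Big),\qquad
H_{n+1}(r)=\frac1\kappa\sum_{i=1}^bQ_n^{(i)}(r/\kappa).
\label{rg}
\end{equation}
By induction, $P_n$ and $h_n$ are non-increasing in $T$. They are also
continuous in $T$. The function $H_n$ is convex and decreasing, while
$rH_n(r)$ and $r^2|H_n'(r)|$ are increasing. The same holds for $h_n$. We
define $R_n$ by the gap equation
\begin{equation}
h_n(R_n)=1 ,
\end{equation}
and put $R_n=0$ if it has no positive solution.

\begin{lemma}\label{criterion}
Let $Z_n$ be random configurations in $(0,\infty)$. Suppose that $Q_{Z_n}(0)$
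is tight, that $\E e^{Q_{Z_n}(1)/C_b}$ is bounded, and that
$\E\det[G_{Z_n}(r_i,y_j)]$ converges for all $l$ and all positive arguments.
Then $Z_n$ converges, and its limit is determined by the limits of these
determinants.
\end{lemma}

\begin{proof}
By the Paley--Zygmund inequality, $\sum_{x\in Z_n}1/x$ is tight. Hence the
entire functions $F_n(w)=\prod_{x\in Z_n}(1+w/x)$ are tight. Take distinct
$r_i$ and distinct $w_j$ with $\min w_j>\max r_i$. By (\ref{laplace}),
\[
\det\Big[\frac1{w_j-r_i}\Big]\prod_i\frac{F_n(r_i)}{F_n(w_i)}
=\det\Big[\frac1{w_j-r_i}-\int_0^\infty e^{-w_jy}G_{Z_n}(r_i,y)\,dy\Big].
\]
The mean of the right side converges by dominated convergence. Letting
$r_i\to0$, we find that all limit points $F$ have the same moments
$\E\prod_jF(w_j)^{-1}$. These determine the law of $F$, because
$0<F(w)^{-1}\le1$ for $w>0$. Hurwitz's theorem gives convergence in law of
the zeros. Finally,
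$\#(Z_n\cap[0,x])\le(1+x)\E_\cE Q_{Z_n}(1)$ has bounded moments of all
orders. Hence the correlation functions converge too.
\end{proof}

\section{One step of the recursion at large $b$}

If the root of $H_n=\hat y$ were a constant $R$, the recursion would give the
chGUE resolvent
\begin{equation}
\int_0^\infty\Pr\big(|q\sqrt r+\sqrt q\,\zeta|^2<R\big)\,dq=R\,S(Rr),\qquad
S(z)=2(I_0K_0+I_1K_1)(2\sqrt z).
\label{S}
\end{equation}
Since $h_{n+1}(r)=s_n(r/\kappa)/\Lambda$, the next root would be the number
$\phi(R)$ defined by
\begin{equation}
\frac R\Lambda\,S\Big(\frac{R\,\phi(R)}\kappa\Big)=1 .
\label{phi}
\end{equation}
Appendix A shows that $\phi(R)/R$ is increasing and that $\phi$ has a unique
fixed point $R_*$. It also shows that
\begin{equation}
R_*\asymp\Lambda/\ell,\qquad
\frac{d\log(\phi(R)/R)}{d\log R}\asymp\ell\quad\hbox{on }[R_*/2,2R_*].
\label{expanding}
\end{equation}
We now control the corrections to this approximation.

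Drop the index $n$ and put $\eta(r)=r|h'(r)|+(1-h(r))_+$. Since $|h'|$
decreases and $r^2|h'|$ increases,
\begin{equation}
1-h(r)\ge\eta(R)(1-R/r)\quad(r\ge R),\qquad
\eta(r)\ge\eta(R)/2\quad(r\ge R/2).
\label{eta}
\end{equation}
Call $H$ {\it regular} if $R\ge R_*/2$, $\eta(R)\ge1/V$, and
\begin{equation}
\Pr\big(|H(r)-h(r)|\ge v\eta(r)\big)\le2e^{-rv^2/V}
\qquad(r\ge R/2,\ 0<v\le1).
\label{regular}
\end{equation}

{\it The first level is regular whenever $R_1\ge R_*/2$.} Indeed, each site
contributes a term $t=\sum_i\cE_ir/(r+a_i)$ to $rH_1(r)$, with at most $p$
summands. We have $\E\,t^2e^{t/2}\le C\,\E\sum_ir^2/(r+a_i)^2$. Hence
$\log\E e^{\theta r(H_1-h_1)}\le C\theta^2r^2|h_1'(r)|$ for $|\theta|\le1/2$.
The probability in (\ref{regular}) is therefore at most
$2e^{-cr\eta(r)v^2}$. By the Cauchy--Schwarz inequality,
\[
\eta(R_1)\ge\frac{R_1}{pb}\ge\frac{c\Lambda}{\ell b}\ge\frac c{\ell\ve V},
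\]
and (\ref{eta}) completes the check. This is where $d<4$ is needed.

Let $\bar Q(r)$ be the positive solution $y$ of the subordination equation
\begin{equation}
\frac y{1+y}=h\big(r(1+y)^2\big).
\label{sub}
\end{equation}

\begin{lemma}\label{step}
If $H$ is regular, then for all $r>0$
\begin{gather}
(1-C\ve)R\,S(Rr)-1\le s(r)\le(1+C\ve)R\,S(Rr)+\ve^2\Lambda,\label{one}\\
P(r,y)\le CR\,q^{-1}e^{-qr}\qquad\hbox{if }rR\le1,\label{two}\\
|s(r)-\bar Q(r)|\le C\sqrt{(s(r)+V)/r}+C/r,\label{three}\\
\log\E\,e^{\theta r(Q(r)-s(r))}\le C\theta^2r\,(s(r)+V)
\qquad\hbox{if }|\theta|\le c.\label{four}
\end{gather}
\end{lemma}

\begin{proof}
{\it Stability.} Let $Q^0(r)$ solve (\ref{sub}) with $H$ in place of $h$. We
first show that
\begin{equation}
\Pr\big(\pm\sqrt r\,(Q^0(r)-\bar Q(r))\ge x\big)\le2e^{-x^2/(256V)} .
\label{stable}
\end{equation}
Put $\bar q=1+\bar Q$ and $\bar r=r\bar q^2$, so that $\bar r\ge R$. For
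$y\ge0$ put $r'=rq^2$ and $t=|q-\bar q|/\max(q,\bar q)$. If $y$ lies between
$\bar Q$ and $Q^0$, then
\[
|H(r')-h(r')|\ge\Gamma:=|\hat y-h(r')|=|1/q-1/\bar q|+|h(r')-h(\bar r)| .
\]
The monotonicity of $|h'|$ and $r^2|h'|$ gives
$|h(r')-h(\bar r)|\ge t\,r'|h'(r')|$. Moreover $|1/q-1/\bar q|\ge t/q$ and
$1-h(r')\le1/q+\Gamma$. Hence $\Gamma\ge t\eta(r')/3$. If $q\ge3\bar q/4$,
then $r'\ge R/2$ and $r't^2\ge\frac9{16}r(q-\bar q)^2$, so that
(\ref{regular}) applies. For smaller $q$ we use the bound at $q=3\bar q/4$.
This proves (\ref{stable}).

{\it Comparison with the chGUE.} Now let $r'=|q\sqrt r+\sqrt q\,\zeta|^2$ and
$\tilde r=r'/q^2$. By (\ref{rg}),
\begin{equation}
P(r,y)=\Pr\big(Q^0(\tilde r)>y\big)
=\Pr\Big(\sqrt{r'}<\sqrt{\bar r}+\sqrt{\tilde r}\,(Q^0-\bar Q)\Big),
\label{noise}
\end{equation}
where $Q^0$, $\bar Q$, $\bar q$ and $\bar r$ are evaluated at $\tilde r$. If
$\bar q<q/2$, then $\sqrt{\bar r}<\sqrt{r'}/2$. Otherwise
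$h(\bar r)\ge1-2/q$, and (\ref{eta}) gives $\bar r\le R(1+4V/q)$ for
$q\ge4V$. Let $\xi\ge0$ be independent of $\zeta$, with
$\Pr(\xi\ge x)=\min(1,2e^{-x^2/(256V)})$. Put
\[
R_-=(\sqrt R-\xi)_+^2,\qquad R_+=\big(\sqrt{R(1+4V/q)}+2\xi\big)^2 .
\]
Then $P(r,y)\ge\Pr(r'<R_-)$ for all $y$, and $P(r,y)\le\Pr(r'\le R_+)$ for
$q\ge4V$.

Integrate these bounds over $y$ with the help of (\ref{S}). For the upper
bound, use $P\le1$ when $q\le\ve^2\Lambda$ and $V/q\le\ve$ otherwise.
Replacing $R$ by $R_\pm$ changes $RS(Rr)$ by a relative amount at most
$|R_\pm/R-1|$. This has mean $O(\ve)$, because $V/R\le\ve^2$. We obtain
(\ref{one}).

If $rR\le1$ and $q\ge4V$, then $I_0(x)\le e^x$ gives
\[
P(r,y)\le q^{-1}e^{-qr}\,\E\big[R_+e^{2\sqrt{R_+/R}}\big]\le CRq^{-1}e^{-qr}.
\]
For $q<4V$ the bound (\ref{two}) is trivial.

{\it Fluctuations.} The function $Q^0(r)$ decreases and $rQ^0(r)$ increases,
as follows from the same properties of $H$. Also
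$|\sqrt{\tilde r}-\sqrt r|\le|\zeta|/\sqrt y$. By (\ref{noise}),
$\sqrt{rQ(r)}$ therefore lies stochastically between
$\sqrt{rQ^0(r)}-|\zeta|$ and $\sqrt{rQ^0(r)}+|\zeta|$. It follows that
$rQ-r\bar Q$ lies stochastically between
\[
\pm\Big(2r|Q^0-\bar Q|+2|\zeta|\sqrt{r\bar Q}+2|\zeta|^2\Big).
\]
With $D=r\bar Q+rV+1$, (\ref{stable}) gives
$\Pr(r|Q-\bar Q|>x)\le Ce^{-c\min(x^2/D,\,x)}$. Consequently
$r|s-\bar Q|\le C\sqrt D$, and the left side of (\ref{four}) is at most
$C\theta^2D$. The first of these bounds implies $D\le C(rs+rV+1)$, and hence
(\ref{three}).

By (\ref{one}), $s(1/R)\ge cR$. For $rR\ge1$ this gives $rs(r)\ge c$, and
(\ref{four}) follows. For $rR\le1$, (\ref{two}) gives
$\E[(rQ)^2e^{rQ/2}]\le CRr\le Crs(r)$, which again implies (\ref{four}).
\end{proof}

\begin{lemma}\label{next}
If $H_n$ is regular, then
\begin{equation}
h_{n+1}(r)=(1+O(\ve))\frac{R_n}\Lambda S\Big(\frac{R_nr}\kappa\Big)+O(\ve^2),
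\qquad R_{n+1}=\phi(R_n)(1+O(\ell\ve)).
\label{map}
\end{equation}
Wherever $h_{n+1}(r)\le2$,
\begin{equation}
\Pr\big(|H_{n+1}(r)-h_{n+1}(r)|\ge v\big)\le2e^{-crv^2}\qquad(0<v\le3).
\label{bernstein}
\end{equation}
If moreover $R_{n+1}\ge R_*/2$, then $H_{n+1}$ is regular.
\end{lemma}

\begin{proof}
The formula for $h_{n+1}$ is (\ref{one}). At the root of (\ref{phi}) we have
$S=\Lambda/R_n\le C\ell$. By Appendix A, $-zS'/S\ge c/\ell$ within a factor
four of this root. This gives the formula for $R_{n+1}$, and also
$h_{n+1}(2R_{n+1})\le1-c/\ell$. By convexity, $\eta(R_{n+1})\ge c/\ell$.

Summing (\ref{four}) over the $b$ copies gives
\[
\log\E e^{\theta r(H_{n+1}(r)-h_{n+1}(r))}
\le C\theta^2r\,(h_{n+1}(r)+\ve^3),
\]
and (\ref{bernstein}) follows. For $r\ge R_{n+1}/2$ we have $h_{n+1}\le2$
and $c/\ell\le\eta(r)\le3$. Since $V\gg\ell^2$, (\ref{bernstein}) implies
(\ref{regular}).
\end{proof}

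\section{The critical temperature and the chiral condensate}

Let $\cI=\{R:|R/R_*-1|\le\ve^{1/2}\}$. For regular $H_n$, (\ref{expanding})
and (\ref{map}) give
\begin{equation}
\begin{array}{ll}
R_{n+1}\ge R_*/2&\hbox{if }R_n\in\cI,\\
R_{n+1}\ge(1+2\ve^{1/2})R_n&\hbox{if }R_n/R_*\ge1+\ve^{1/2}/2,\\
R_{n+1}\le(1-2\ve^{1/2})R_n&\hbox{if }R_n/R_*\le1-\ve^{1/2}/2 .
\end{array}
\label{escape}
\end{equation}
Let ${\cal T}_+$ and ${\cal T}_-$ be the sets of temperatures for which the
first $R_n$ outside $\cI$ lies above $\cI$ and below $\cI$, respectively.

By (\ref{escape}), a trajectory which touches an endpoint of $\cI$ leaves on
that side at the next step. Hence both sets are open. They are non-empty,
since $R_1$ tends to a limit of at least $b$ as $T\to0$, and to zero as
$T\to\infty$. By monotonicity in $T$, ${\cal T}_+$ is an interval $(0,T_c)$.
Its endpoint $T_c$ belongs to neither set.

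Thus all $H_n$ are regular for $T\le T_c$. For $T<T_c$ we have
$R_n\to\infty$. At $T_c$ we have $R_n\in\cI$ for all $n$, and therefore even
$|R_n/R_*-1|\le\ve^{1/2}/2$.

To relate this to the condensate, put
$\chi=\Lambda/\sqrt\kappa=\kappa^{-1/(2\delta)}=b^{-(d-2)/(2d)}$. Then
\[
\Sigma_n(m)=\Lambda^nm\,s_n(r)=\chi^n\sqrt r\,s_n(r),\qquad r=\kappa^nm^2 .
\]
Define $\bar\Sigma_n$ in the same way, with $\bar Q_n$ in place of $s_n$.
Equation (\ref{sub}) becomes
\[
\bar\Sigma_n(m)=\Sigma_{n-1}\big(m+\Lambda^{-n}\bar\Sigma_n(m)\big).
\]
It follows that
\begin{equation}
\lim_{m\downarrow0}\bar\Sigma_n(m)=\chi^n\sqrt{R_n},\qquad
\lim_{n\to\infty}\bar\Sigma_n(m)=\Sigma(m).
\label{iterated}
\end{equation}
Given $n$ and $m$, set
\[
m_n=m,\qquad m_{i-1}=m_i+\Lambda^{-i}\bar\Sigma_i(m_i),\qquad
r_i=\kappa^im_i^2,\qquad \sigma_i=\Sigma_i(m_i).
\]
Then $\sigma_{i-1}=\bar\Sigma_i(m_i)$. For $T\le T_c$, (\ref{three}) gives
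\begin{equation}
|\sigma_i-\sigma_{i-1}|\le C\chi^i\big(\sqrt{s_i(r_i)+V}+r_i^{-1/2}\big),
\qquad m_j=m+\sum_{i=j+1}^n\Lambda^{-i}\sigma_{i-1}.
\label{char}
\end{equation}

\medskip\noindent{\it The condensate at $T_c$.} Take $m=\kappa^{-j/2}$ with
$1\le j\le n$. For $i\ge j$ we have $r_i\ge1$, and hence
$s_i(r_i)\le\Lambda/4$ by (\ref{one}). Therefore
$|\sigma_i-\sigma_j|\le C\sqrt\Lambda\,\chi^{j+1}$ for $i\ge j$. Since
$\Lambda^{-j}\sigma_j=m_js_j(r_j)$ and $\Lambda^{-j}\chi^j=m$, the second
formula in (\ref{char}) gives $m_j\le m+m_j/3+m/3$.

Thus $1\le r_j\le4$, and (\ref{one}) yields
$c\sqrt{R_*}\,\chi^j\le\sigma_j\le\Lambda\chi^j$. As
$\chi\sqrt\Lambda\ll\sqrt{R_*}$, we conclude that $\Sigma_n(m)=\sigma_n$ is of
order $\chi^j=m^{1/\delta}$. Changing $m$ by a bounded factor changes
$\Sigma_n(m)$ by at most that factor. This proves part (b) of the theorem. By
monotonicity in $T$, it also gives $\Xi(T)=0$ for $T\ge T_c$.

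\medskip\noindent{\it The condensate below $T_c$.} For $i<n$, (\ref{sub})
shows that $h_{i+1}(\kappa r_i)<1$. Hence $r_i\ge R_{i+1}/\kappa$ and
$s_i(r_i)\le\Lambda$. By (\ref{char}), $|\sigma_i-\sigma_{i-1}|\le C_b\chi^i$
for $i<n$. In particular
$\bar\Sigma_n(m)=\sigma_{n-1}\le p/m_0+C_b\le C_b$.

Let $n\to\infty$ and $m\to0$ along any sequence for which $\bar\Sigma_n(m)$
has a limit $\Xi$ and each $r_j$ has a limit, again denoted by $r_j$. From
(\ref{char}),
\begin{equation}
\sqrt{r_j}=\frac{\chi^{-j}\,\Xi}{\Lambda-1}+O_b(1),\qquad
\sqrt{r_j}\,s_j(r_j)=\chi^{-j}\,\Xi+O_b(1).
\label{limit}
\end{equation}
Since $r_j\ge R_{j+1}/\kappa\to\infty$, we have $\Xi>0$. Dividing the two
formulas gives
\begin{equation}
h_{j+1}(\kappa r_j)=1-1/\Lambda+O_b(r_j^{-1/2}).
\label{value}
\end{equation}
Because $V\ll\Lambda$, (\ref{eta}) now shows that
$\kappa r_j\in[R_{j+1},2R_{j+1}]$ as soon as $r_j\ge C_b$. On this interval
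$r|h'_{j+1}(r)|\ge1/(2V)$. So (\ref{value}) determines $r_j$ up to a factor
$1+o(1)$ as $j\to\infty$. By (\ref{limit}), $\Xi$ does not depend on the
sequence. In view of (\ref{iterated}),
\begin{equation}
\lim_{m\downarrow0}\Sigma(m)=\lim_{n\to\infty}\chi^n\sqrt{R_n}=\Xi(T)>0 .
\label{BC}
\end{equation}
The same argument shows that $r_j\le C_b$ whenever $R_{j+1}\in\cI$. Thus
\begin{equation}
R_n(T)\in\cI\quad\Longrightarrow\quad\Xi(T)\le C_b\chi^n .
\label{small}
\end{equation}

\section{The microscopic limit below $T_c$}

Let $T<T_c$ and $Z_n=R_nX_n$. Conditionally on $A_n$, this configuration is
compatible, and
\[
\E[P_{Z_n}(r,y)\,|\,A_n]=\Pr\Big(H_n(r')>\frac{R_ny}{1+R_ny}\ \Big|\ A_n\Big),
\qquad \frac{r'}{R_n}\to|y\sqrt r+\sqrt y\,\zeta|^2 .
\]
Here $R_n\to\infty$ while $V$ is fixed. For fixed $t\ne1$, regularity and
monotonicity show that $H_n(tR_n)-1$ has the sign of $1-t$ and stays away
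from zero, with probability tending to one. The conditional mean therefore
converges in probability to
\[
\Pi(r,y)=\Pr\big(|y\sqrt r+\sqrt y\,\zeta|<1\big).
\]
Hence $\E\det[G_{Z_n}(r_i,y_j)]\to\det[e^{r_iy_j}\Pi(r_i,y_j)]$. The other
hypotheses of Lemma \ref{criterion} follow from (\ref{two}).

The same argument applies to a Gaussian matrix of size $\nu\to\infty$. There
$H(r)=r^{-1}\sum_{i\le\nu}\cE_i$, which is regular with $R=\nu$. By Lemma
\ref{criterion} the two limits coincide. So the points
$2\sqrt{R_n\kappa^n}\,\lambda_j$ converge to the Bessel process. By
(\ref{BC}), $\sqrt{R_n\kappa^n}\sim N\Xi$. This proves part (a).

\section{The linearized recursion}

The approximation of section 4 does not improve with $n$ at $T_c$, so a
contraction estimate is needed. For $r>0$ and $y\ge0$ put
\[
\Theta(r,y)=q^{-1}e^{\Lambda r-ry/2},\qquad
\|f\|=\sup_{r,y}\frac{|f|+|r\partial_rf|}{\Theta}.
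\]
Write $t=\sqrt{qr}$ and $t'=\sqrt{r'/q}$, and recall that
$I_0(x),I_1(x)\le e^x$. For $i,j\in\{0,1\}$,
\begin{align}
|(r\partial_r)^i(r'\partial_{r'})^jk(r,y;r')|
&\le Cq^{-1}(1+t^2+t'^2)^2e^{-(t-t')^2}
\le Cq^{-1}e^{-(t-t')^2/2+tt'}\nonumber\\
&\le C\,\Theta(r,y)\,e^{r'/\Lambda-r'(1-\hat y)/2}.
\label{kernel}
\end{align}
The last step uses $2\sqrt{rr'}\le\Lambda r+r'/\Lambda$.

Single out one of the $b$ copies in (\ref{rg}), and let $H$ be the
contribution of the others. The tail function $f$ of this copy enters the
next level through the positive operator
\begin{equation}
\cK_Hf(r,y)=\int_{H(r')\le\hat y}k(r,y;r')\,
f\Big(\frac{r'}\kappa,\ \kappa(\hat y-H(r'))\Big)\,dr' .
\end{equation}
Consider two models, possibly with different $T$ and $\Omega$, and mark the
second by a tilde. Replacing the copies one at a time gives
\begin{equation}
P_{n+1}-\tilde P_{\tilde n+1}
=\sum_{i=1}^b\E\,\cK_{H^{(i)}}(P_n-\tilde P_{\tilde n}).
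\label{tele}
\end{equation}
Each $H^{(i)}$ is a sum of $b-1$ independent copies, some from each model. We
call such a sum a {\it background} if $R_1,\dots,R_n$ and
$\tilde R_1,\dots,\tilde R_{\tilde n}$ all lie in $\cI$.

We start with a crude bound. By (\ref{kernel}) and $\Lambda/\kappa\le1/\Lambda$,
\begin{equation}
\|\cK_H\|\le C\Upsilon(H),\qquad
\Big\|\int_{H(r')>\hat y}k(r,y;r')\,dr'\Big\|\le C\Upsilon(H),
\label{crude}
\end{equation}
where
\[
\Upsilon(H)=\int_0^\infty e^{2r'/\Lambda-r'(1-H(r'))_+/2}\,dr' .
\]
Suppose that $H$ is a background, or is regular with $R\le2R_*$. Then
\begin{equation}
\Pr\big(H(r)>1-1/(4V)\big)\le2e^{-cr/V}\qquad(r\ge4R_*).
\label{tail}
\end{equation}
For a background this follows from (\ref{map}) and (\ref{bernstein}), whose
proofs apply to mixed sums. For regular $H$ it follows from (\ref{eta}) and
(\ref{regular}), since $\eta(r)\le3(1-h(r))$ for $r\ge2R$. Let $\hat R$ be
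the root of $H=1-1/(4V)$, or zero if there is none. Then
$\Upsilon\le(\hat R+\Lambda)e^{2\hat R/\Lambda}$. Hence
\begin{equation}
\E\Upsilon(H)^4\le C\Lambda^4 .
\label{moment}
\end{equation}

Now put
\[
r_*=R_*/\kappa,\qquad \psi(r,y)=k(r,y;R_*),\qquad
\cL f=\int_0^\infty f(r_*,y)\,dy .
\]
Then $\|\psi\|\le C$ and $\|\cL\|\le C\ell$. The range $R_*\le q\le1/r_*$
shows that $\cL\psi\ge c\ell$, because $r_*R_*\le\Lambda/b$.

\begin{lemma}\label{rankone}
For every background,
$\E\|b\,\cK_H-\psi\otimes\cL\|^2\le\ve^{1/3}$.
\end{lemma}

\begin{proof}
By (\ref{map}) and the expansion of $S$ at zero, on $[R_*/2,2R_*]$ we have
\[
h(r')=1-\frac{R_*}\Lambda\log\frac{r'}{R_*}+O(\ve^{1/2}).
\]
Apply (\ref{bernstein}) on a grid of $O(\ve^{-1/2})$ points and use
monotonicity. Outside an event of probability $b^{-100}$, the same formula
then holds for $H$. The exceptional event contributes negligibly, by
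(\ref{crude}), (\ref{moment}) and the Cauchy--Schwarz inequality.

Let $r_\pm=R_*(1\pm\ve^{1/4})$. On the good event,
\begin{equation}
H(r_-)>1,\qquad H(r_+)\le1-c\ve^{1/4}/\ell,\qquad
|H'|=\frac{1+O(\ell\ve^{1/4})}\Lambda\ \hbox{ on }[r_-,r_+].
\label{good}
\end{equation}
The last estimate follows from convexity and difference quotients with step
$\ve^{1/4}R_*$. The region $r'<r_-$ does not contribute to $\cK_H$. By
(\ref{kernel}), the region $r'>r_+$ contributes $O(e^{-b^c})$ in norm.

Let $\|f\|\le1$. On $[r_-,r_+]$ substitute $y'=\kappa(\hat y-H(r'))$, so that
$b\,dr'=(1+O(\ell\ve^{1/4}))\,dy'$. The new variable runs from $0$ to
$y_+=\kappa(\hat y-H(r_+))\le\kappa$, and the range is empty if $y_+<0$. Now
replace $r'$ by $R_*$ in $k$ and in the first argument of $f$. By
(\ref{kernel}) and the definition of the norm, this changes the integrand by
at most $C\ve^{1/4}\Theta(r,y)/(1+y')$. Thus
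\[
b\,\cK_Hf(r,y)=\psi(r,y)\int_0^{\max(y_+,0)}f(r_*,y')\,dy'
+O(\ell^2\ve^{1/4})\,\Theta(r,y).
\]
Extending the integral to infinity costs at most
\[
C\ell\,\Theta\,e^{-R_*(1-\hat y)/2}e^{-r_*y_+/2}
=C\ell\,\Theta\,e^{-R_*(1-H(r_+))/2}=O(e^{-b^c})\,\Theta .
\]
The derivative $r\partial_r$ acts only on $k$ and obeys the same bounds.
\end{proof}

Consequently the operator in (\ref{tele}) equals $\psi\otimes\cL$ up to an
error of norm $\ve^{1/6}$. Also,
\begin{equation}
\E\|\cK_H\|^2\le C\ell^2/b^2 .
\label{second}
\end{equation}

\section{The microscopic limit at $T_c$}

Consider two models whose trajectories stay in $\cI$ forever. They may be the
same model. For a fixed shift $i\ge0$, put $f_n=P_n-\tilde P_{n+i}$. By
(\ref{crude}) and (\ref{moment}), $\|f_n\|\le C\Lambda$. Let
$u_n=\sup_{j\ge n}\|f_j\|$ and $v_n=\sup_{j\ge n}|\cL f_j|$. Lemma
\ref{rankone} gives
\[
\cL f_{j+1}=(\cL\psi)\,\cL f_j+O(\ell\ve^{1/6}\|f_j\|).
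\]
Since $\cL\psi\ge2$, we get $v_n\le C\ell\ve^{1/6}u_n$. Therefore
$u_{n+1}\le Cv_n+\ve^{1/6}u_n\le u_n/2$, and
\begin{equation}
\|P_n-\tilde P_{\tilde n}\|\le C\Lambda\,2^{-\min(n,\tilde n)} .
\label{contract}
\end{equation}
So the one-point data converge to a universal limit.

We now show that they determine the entire process. Fix the arguments of a
determinant $\det[G(r_i,y_j)]$ and a depth $t$. The configuration $X_{n+t}$
is built in $t$ steps from $b^t$ independent copies of $X_n$, which we call
leaves. Replace the leaves by copies of $\tilde X_{\tilde n}$, one at a time
from left to right.

Consider one replacement. At each step on the path from this leaf to the top,
$b-1$ other configurations are added. Each of them is built entirely from old
leaves or entirely from new ones. They therefore define $t$ independent
backgrounds, which are also independent of the leaf.

Condition on all these side configurations, and on the configuration $A_n$
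from which the leaf is obtained. By section 3, the top configuration is then
compatible. Hence the conditional mean of its determinant is
\begin{equation}
\det\big[G^0(r_i,y_j)+e^{r_iy_j}(\cK\bar P)(r_i,y_j)\big],\qquad
\bar P=\E[P_{X_n}|A_n].
\label{affine}
\end{equation}
Here $\cK$ is the product of the operators $\E_\cE\cK_H$ of the $t$
backgrounds. Both $G^0$ and $\cK$ depend only on the side configurations. The
two terms in each entry are non-negative, and their sum is at most
$e^{r_iy_j}$. So both are bounded.

Expand (\ref{affine}) in powers of $\cK\bar P$ and take expectations. The
term of degree zero is the same for both kinds of leaf. By (\ref{second}),
and up to a constant depending on the fixed arguments, the terms of degree
one differ by at most
\[
\E\|\cK\|\,\|P_n-\tilde P_{\tilde n}\|
\le(C\ell/b)^t\,\|P_n-\tilde P_{\tilde n}\| .
\]
In each term of higher degree, keep two factors $\cK\bar P$ and bound the
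others by constants. By (\ref{crude}), (\ref{moment}) and (\ref{second}),
these terms are at most a constant times
\[
\E\|\cK\|^2\;\E\|\bar P\|^2\le C\Lambda^2(C\ell^2/b^2)^t .
\]
Summing over the $b^t$ replacements gives
\[
\big|\E\det G_{X_{n+t}}-\E\det G_{\tilde X_{\tilde n+t}}\big|
\le{\rm const}\,\Big[(C\ell)^t\|P_n-\tilde P_{\tilde n}\|
+(C\ell^2/b)^t\Big].
\]
Let $n,\tilde n\to\infty$ and then $t\to\infty$. All mean determinants
converge, and their limits are the same for both models. By Lemma
\ref{criterion} and (\ref{two}), $X_n$ converges to a limit which does not
depend on $\Omega$. The square roots of its points form ${\cal C}_{d,b}$.

It remains to count the points. Let ${\cal N}_n(u)$ be the mean number of $j$
with $\kappa^{n/2}\lambda_j\le u$. By part (b),
\[
c_bu^{1/\delta}\le\int\frac{u\,d{\cal N}_n(v)}{u^2+v^2}\le C_bu^{1/\delta}
\qquad(1\le u\le\kappa^{n/2}).
\]
There are at most $pN=p(\kappa^{n/2})^{1+1/\delta}$ points in all. Hence
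${\cal N}_n(u)\le C_bu^{1+1/\delta}$ for every $u\ge1$. The region $v>au$
then contributes at most $C_ba^{1/\delta-1}u^{1/\delta}$ to the integral. For
a large fixed $a$ we conclude that ${\cal N}_n(au)\ge c_bu^{1+1/\delta}/2$.
Both bounds pass to the limit $n\to\infty$. This proves part (c).

\section{The two sides of the critical point}

\noindent{\it The approach from below.} Let $T<T_c$ be close to $T_c$, and
put $f_n=P_n^T-P_n^{T_c}$. Given the $\Omega_x$, the variable $H_1(r')$ is a
sum of at most $pb$ independent exponentials. Between the two temperatures
their rates differ by factors $1+O((T_c-T)/T_c)$, uniformly in $r'$. The
Cauchy--Schwarz inequality, applied to the likelihood ratio, gives
\[
\big|\Pr(H_1^T(r')>\hat y)-\Pr(H_1^{T_c}(r')>\hat y)\big|
\le C_b\frac{T_c-T}{T_c}\Pr(H_1^{T_c}(r')>\hat y)^{1/2}.
\]
With (\ref{kernel}) and (\ref{tail}), this yields
$\|f_1\|\le C_b(T_c-T)/T_c$.

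Let $n+1$ be the first level at which the trajectory at $T$ leaves $\cI$. By
Lemma \ref{rankone}, $\|f_n\|\le\ell^{2n}\|f_1\|$. At the upper endpoint of
$\cI$ we have $h^T_{n+1}>1$ and $h_{n+1}^{T_c}\le1-c_b$. The difference of
these two values is at most $C\ell\|f_n\|/\Lambda$. Hence
$\ell^{-2n}\le C_b(T_c-T)/T_c$. Since $\chi=\ell^{-2\beta}$, (\ref{small})
gives $\Xi(T)=O((T_c-T)^\beta)$.

\medskip\noindent{\it No other trajectory stays in $\cI$.} Suppose that the
trajectory at some $T>T_c$ does. Then $f_n=P_n^{T_c}-P_n^T\ge0$, and
$\|f_n\|\to0$ by (\ref{contract}). Let $\psi_0=1/q$ on the set
\[
r_*/2\le r\le2r_*,\qquad R_*\le q\le1/r_*,
\]
and let $\psi_0=0$ elsewhere. On this set and on the event (\ref{good}), we
have $y_+\ge1/r_*$, and $k\ge c/q$ for $r'\in[r_-,r_+]$. The substitution in
the proof of Lemma \ref{rankone} thus gives
$b\,\E\cK_H\psi_0\ge c\ell\psi_0\ge\psi_0$.

The function $f_1$ is continuous and strictly positive for $y>0$. So
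$f_1\ge a\psi_0$ for some $a>0$. By positivity of $\cK_H$, $f_n\ge a\psi_0$
for all $n$. This is a contradiction, so every $T>T_c$ belongs to
${\cal T}_-$.

\medskip\noindent{\it The flow above $T_c$.} Let $T>T_c$. By (\ref{escape}),
there is a first $n$ with $R_n<R_*/2$. Lowering $T$ can only increase the
tail functions. We may therefore assume that $R_n=R_*/2$ and that $H_n$ is
regular. Put $\Lambda'=\ve\Lambda$. By (\ref{map}) and Appendix A,
\[
h_{n+1}(\Lambda')\le\frac12+\frac{\log(1/\ve)}{2(1-2/d)\ell}+o(1)\le\frac34 ,
\]
where $o(1)$ refers to large $b$. By (\ref{bernstein}),
$\Pr(H_{n+1}(r)>7/8)\le2e^{-cr}$ for $r\ge\Lambda'$. The bound (\ref{kernel})
also holds with $\Lambda'$ in place of $\Lambda$. It gives
$P_{n+1}\le C\Lambda'q^{-1}e^{\Lambda'r-ry/2}$. Hence
\begin{equation}
\int_0^\infty e^{ry/4}P_j(r,y)\,dy\le a_jw(r),\qquad
w(r)=e^{\Lambda'r}\log(e+1/r),
\label{hot}
\end{equation}
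holds for $j=n+1$ with $a_j=C\Lambda'$.

Suppose that (\ref{hot}) holds with $a_j\le a_{n+1}$. Then
$h_{j+1}(r)\le a_jw(r/\kappa)/\Lambda$, and
\[
\E e^{rH_{j+1}(r)/4}\le(1+x)^b,\qquad x=\frac{a_jr}{4\kappa}\,w(r/\kappa).
\]
Here $(1+x)^b\le\exp[C\ve r\log(e+\kappa/r)]\le2e^{r/16}$. Markov's inequality
gives
\[
\Pr\big(H_{j+1}(r)>1/2\big)\le\frac{bx(1+x)^b}{e^{r/8}-1}
\le\frac{Ca_j}\Lambda\,w(r/\kappa)\,e^{-r/20}.
\]
Insert (\ref{kernel}), with $\Lambda'$, into (\ref{rg}). For $y\ge1$ use the
last bound. For $y\le1$ use $1-\hat y\ge1/2$ and
$\int\Pr(H_{j+1}>\hat y)\,d\hat y\le h_{j+1}$. We obtain (\ref{hot}) at level
$j+1$, with
\[
a_{j+1}\le\frac{Ca_j}\Lambda\int_0^\infty e^{-r/30}w(r/\kappa)\,dr
\le\frac{C\ell}\Lambda\,a_j\le\frac{a_j}2 .
\]
Therefore $\E(1+\kappa^j\lambda_1^2)^{-1}\le s_j(1)\to0$. This completes the
proof of part (d), and of the theorem.

\section{Conclusions}

We have analyzed a quenched chiral random matrix model with a Matsubara term
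and a hierarchical spatial structure, for $2<d<4$ and large branching number.
Its transition is not of mean field type. Nevertheless the cancellation found
in \cite{JSV} survives: at every temperature below $T_c$, the microscopic
spectrum in units of the condensate is that of the chGUE. At $T_c$ the
Pearcey process is replaced by a different process, which is independent of
the thermal term.

Two properties of the Gaussian average make the proof possible. The
distribution of one resolvent matrix element obeys a closed recursion, which
has a single expanding direction near the critical trajectory. The average
along one branch of the hierarchy is determinantal. As a result, all other
information about a block enters only at second order and is forgotten.

We have not treated small branching numbers, $d\ge4$, dynamical quarks or
Euclidean lattices. The exponent $\beta$ in the theorem is only a lower bound
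for the order parameter exponent. As is usual in hierarchical models, the
fixed point is constructed for each $b$ separately, whereas $\delta$ depends
only on $d$.

\section*{Appendix A: The function $S$}

We have $\int_0^\infty q^{-1}e^{-qr-r'/q}\,dq=2K_0(2\sqrt{rr'})$. The left
side of (\ref{S}) therefore equals $\int_0^R2(I_0K_0)(2\sqrt{rr'})\,dr'$. The
identity
\[
\frac d{dx}\big[x^2(I_0K_0+I_1K_1)(x)\big]=2x(I_0K_0)(x)
\]
proves (\ref{S}). It also gives $-zS'(z)=2(I_1K_1)(2\sqrt z)$. Thus $S$
decreases and $zS$ increases. With Euler's constant $\gamma$,
\[
S(z)=\log\frac1z+1-2\gamma+O\Big(z\log\frac1z\Big)\quad(z\to0),\qquad
S(z)\sim z^{-1/2}\quad(z\to\infty).
\]
Moreover $-zS'\to1$ as $z\to0$, and $-zS'/S\to1/2$ as $z\to\infty$. Hence
$-zS'/S\ge c/(1+S)$ everywhere.

The representation
\[
(I_\nu K_\nu)(x)=\frac12\int_0^\infty e^{-t/2-x^2/t}I_\nu(x^2/t)\,\frac{dt}t
\]
and the inequality $I_1<I_0$ give $I_1K_1<I_0K_0$. So
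$(zS^2)'=2S\,(I_0K_0-I_1K_1)>0$, and $zS(z)^2$ increases from $0$ to $1$.

In (\ref{phi}) put $z=R\phi(R)/\kappa$. Then
\[
S(z)=\frac\Lambda R,\qquad \frac{\phi(R)}R=\frac b\Lambda\,zS(z)^2,\qquad
\frac{d\log(\phi(R)/R)}{d\log R}=\frac{S}{-zS'}-2 .
\]
Since $d>2$, we have $\Lambda<b$. There is therefore exactly one fixed point,
given by $z_*S(z_*)^2=\Lambda/b$. For large $b$,
\[
z_*=R_*^2/\kappa\le\Lambda/b,\qquad \Lambda/R_*=S(z_*)\sim(1-2/d)\,\ell .
\]
This proves (\ref{expanding}).

\end{document}
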